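# A Short Proof of the Consistency Theorem for Multi-Category Large Margin Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main theorem of Zhang (2004b): for an infinite-sample consistent multi-category formulation, a small excess surrogate risk forces a small excess classification error, uniformly over all distributions. The proof consists of one linear inequality and one finite covering. Together they produce finitely many score vectors, one of which improves any seriously wrong prediction by a fixed amount. We need no continuity of the optimal conditional risk, no convex envelope and no measurable selection of near-minimizers. The argument also covers general cost matrices and, with one more observation, surrogate losses that are unbounded below.

## 1. Motivation

Suppose that a label $y\in\{1,\ldots,K\}$ is to be predicted from an input $x$. A large margin method fits one score per class by minimizing a surrogate loss, and then reports a class with the highest score. Since the quantity being minimized is not the classification error, one needs a theorem that connects the two.

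For binary problems, such theorems were given by Zhang (2004a) and Bartlett et al. (2006). The multi-category result is Theorem 3 of Zhang (2004b). It turns a condition on each individual conditional probability vector into a guarantee that is uniform over all distributions. Tewari and Bartlett (2007) gave a necessary and sufficient condition for consistency, and Ramaswamy and Agarwal (2016) carried their argument over to general cost matrices. A general theory of loss comparison can be found in Steinwart (2007).

The usual approach compares a predictor with the point-wise optimum of the surrogate risk. One must then control how that optimum varies with the conditional probability, and show that measurable predictors can approach it. We compare the predictor instead with a repaired copy of itself. Wherever its decision is seriously wrong, we overwrite its value with a better one from a fixed finite list. The surrogate risk drops in proportion to the probability of the repaired set, so this set must be small for a nearly optimal predictor.

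Section 2 fixes the notation, and Section 3 states the theorem. Section 4 contains the whole proof, which uses no result from the works cited here. Section 5 compares it with earlier arguments and credits the ideas it shares with them. Section 6 concludes. The appendices, which the proof does not need, examine the assumptions.

## 2. Multi-Category Classification

Let $(X,Y)$ have a Borel distribution $D$, with $Y\in\{1,\ldots,K\}$. Let $\Lambda_K$ be the set of probability vectors in $R^K$, and fix a measurable version $\mathbf q(x)\in\Lambda_K$ of the conditional probability $[P(Y=y|X=x)]_y$.

Misclassifying an example of class $y$ costs $a_y>0$, and a correct prediction costs nothing. The error of a classifier $h(\cdot)$ is thus
$$\ell(h(\cdot))=\mathbf E_X\sum_{y\ne h(X)}a_y\mathbf q_y(X).$$
Its minimum $\ell_B$, the Bayes error, is attained by choosing a class that maximizes $a_y\mathbf q_y(X)$. Therefore
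$$\ell(h(\cdot))-\ell_B=\mathbf E_X\,\Delta(\mathbf q(X),h(X)),\qquad \Delta(\mathbf q,c):=\max_k a_k\mathbf q_k-a_c\mathbf q_c. \tag{1}$$
The function $\Delta$ is continuous in $\mathbf q$, and $0\le\Delta\le A:=\max_k a_k$.

Score vectors are taken from a nonempty set $\Omega\subset R^K$, and $\mathcal B_\Omega$ denotes the Borel measurable functions of $x$ with values in $\Omega$. A function $\mathbf f(\cdot)\in\mathcal B_\Omega$ predicts an index $T(\mathbf f(x))$ of a largest component of $\mathbf f(x)$. Ties may be broken in any measurable way. We use only the fact that $T(\mathbf f)=c$ implies that $\mathbf f$ belongs to
$$\Omega_c:=\{\mathbf f\in\Omega:\ \mathbf f_c=\max_k\mathbf f_k\}.$$

Given surrogate losses $\Psi_1,\ldots,\Psi_K:\Omega\to R$, define
$$W(\mathbf q,\mathbf f)=\sum_{y=1}^K\mathbf q_y\Psi_y(\mathbf f),\qquad 
\mathcal R(\mathbf f(\cdot))=\mathbf E_{X,Y}\Psi_Y(\mathbf f(X))=\mathbf E_XW(\mathbf q(X),\mathbf f(X)), \tag{2}$$
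and let $\mathcal R^*$ be the infimum of $\mathcal R$ over $\mathcal B_\Omega$.

## 3. Approximation Error Bound

The following definition is from Zhang (2004b). An infimum over the empty set is $+\infty$.

**Definition 1** *The formulation $[\Psi_y]$ is infinite-sample consistent (ISC) on $\Omega$ if it has two properties:*

- *Every $\Psi_y$ is continuous and bounded below on $\Omega$.*
- *Whenever $\mathbf q\in\Lambda_K$ and $\Delta(\mathbf q,c)>0$,*
$$\inf_{\mathbf f\in\Omega}W(\mathbf q,\mathbf f)<\inf_{\mathbf f\in\Omega_c}W(\mathbf q,\mathbf f). \tag{3}$$

**Remark 2** *The set $\Omega$ need not be closed, bounded or convex, and the infima need not be attained. The first property makes $\mathcal R$ well defined and bounded below. Constant functions have finite risk, so $\mathcal R^*$ is finite.*

The result to be proved is Theorem 3 of that paper.

**Theorem 3** *Let $[\Psi_y]$ be ISC on $\Omega$. For every $\varepsilon_1>0$ there is $\varepsilon_2>0$ such that, for all Borel distributions $D$ and all $\mathbf f(\cdot)\in\mathcal B_\Omega$,*
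$$\mathcal R(\mathbf f(\cdot))\le\mathcal R^*+\varepsilon_2\quad\text{implies}\quad \ell(T(\mathbf f(\cdot)))\le\ell_B+\varepsilon_1 .$$

## 4. Proof of Theorem 3

We begin by showing that a vector which witnesses (3) keeps its advantage when a small amount of any other label distribution is mixed in.

**Lemma 4** *Assume ISC, and let $\Delta(\mathbf p,c)>0$. There are $\mathbf g\in\Omega$, $\gamma>0$ and a relatively open set $U\subset\Lambda_K$ containing $\mathbf p$ such that*
$$W(\mathbf q,\mathbf f)-W(\mathbf q,\mathbf g)\ge\gamma\qquad\text{for all }\mathbf q\in U,\ \mathbf f\in\Omega_c .$$

**Proof** By (3), there are $\mathbf g\in\Omega$ and $\gamma>0$ with $W(\mathbf p,\mathbf f)-W(\mathbf p,\mathbf g)\ge2\gamma$ for all $\mathbf f\in\Omega_c$. Since the losses are bounded below, there is $M\ge0$ with $\Psi_y(\mathbf f)-\Psi_y(\mathbf g)\ge-M$ for all $y$ and $\mathbf f$. Put $t=\gamma/(2\gamma+M)$ and
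$$U=\{\mathbf q\in\Lambda_K:\ \mathbf q_y>(1-t)\mathbf p_y\text{ for every }y\text{ with }\mathbf p_y>0\}.$$
This set is relatively open and contains $\mathbf p$. Every $\mathbf q\in U$ has the form $(1-t)\mathbf p+t\mathbf r$ with $\mathbf r\in\Lambda_K$. As $W$ is linear in its first argument, for $\mathbf f\in\Omega_c$ we get
$$W(\mathbf q,\mathbf f)-W(\mathbf q,\mathbf g)\ \ge\ (1-t)\,2\gamma-tM\ =\ \gamma. \tag{4}$$
■

**Proof of the Theorem.** Fix $\varepsilon>0$. The set
$$S=\{(\mathbf q,c)\in\Lambda_K\times\{1,\ldots,K\}:\ \Delta(\mathbf q,c)\ge\varepsilon\}$$
is compact. It is therefore covered by finitely many sets $U_i\times\{c_i\}$ supplied by Lemma 4, with vectors $\mathbf g^{(i)}$ and gaps $\gamma_i$. Choose $\delta>0$ no larger than any $\gamma_i$. These choices do not involve $D$.

Now take any $D$ and $\mathbf f(\cdot)\in\mathcal B_\Omega$. Let $B$ be the set of $x$ for which the pair $(\mathbf q(x),T(\mathbf f(x)))$ lies in $S$. For $x\in B$, let $\mathbf f'(x)=\mathbf g^{(i)}$, where $U_i\times\{c_i\}$ is the first set of the cover containing this pair. For $x\notin B$, let $\mathbf f'(x)=\mathbf f(x)$. We have replaced $\mathbf f(\cdot)$ by constants on finitely many measurable sets, so $\mathbf f'(\cdot)\in\mathcal B_\Omega$.

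At each $x\in B$ we have $\mathbf q(x)\in U_i$ and $\mathbf f(x)\in\Omega_{c_i}$, so the replacement lowers $W(\mathbf q(x),\cdot)$ by at least $\delta$. Taking expectations,
$$\mathcal R(\mathbf f(\cdot))\ \ge\ \mathcal R(\mathbf f'(\cdot))+\delta P(X\in B)\ \ge\ \mathcal R^*+\delta P(X\in B).$$
With $h=T(\mathbf f(\cdot))$, the integrand in (1) is at most $A$ on $B$ and less than $\varepsilon$ elsewhere. Hence
$$\ell(T(\mathbf f(\cdot)))-\ell_B\ \le\ \varepsilon+A\,P(X\in B)\ \le\ \varepsilon+\frac A\delta\big(\mathcal R(\mathbf f(\cdot))-\mathcal R^*\big). \tag{5}$$
Taking $\varepsilon=\varepsilon_1/2$ and $\varepsilon_2=\delta\varepsilon_1/(2A)$ proves the theorem. ■

The original proof passes through a bound by a concave function. That form of the result also follows from (5).

**Corollary 5** *Under ISC, there is a non-decreasing concave function $\xi$ on $[0,\infty)$ with $\lim_{z\to0^+}\xi(z)=\xi(0)=0$ such that, for all $D$ and all $\mathbf f(\cdot)\in\mathcal B_\Omega$ of finite risk,*
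$$\ell(T(\mathbf f(\cdot)))-\ell_B\le\xi\big(\mathcal R(\mathbf f(\cdot))-\mathcal R^*\big).$$

**Proof** Write $\delta(\varepsilon)$ for the constant in (5), and let $\xi(z)=\inf_{\varepsilon>0}[\varepsilon+Az/\delta(\varepsilon)]$. This is a non-negative infimum of increasing affine functions, so it is concave and non-decreasing. Both $\xi(0)$ and $\limsup_{z\to0^+}\xi(z)$ are at most $\varepsilon$ for every $\varepsilon>0$. ■

## 5. Relationship to Earlier Proofs

Let $W^*(\mathbf q)=\inf_{\mathbf f\in\Omega}W(\mathbf q,\mathbf f)$. The proof in Zhang (2004b) has four components.

1. The function $W^*$ is continuous on $\Lambda_K$, including the boundary (Lemma 27 there).
2. A subsequence argument, with a second treatment of vanishing coordinates, makes the gap in (3) uniform (Lemma 28).
3. The uniform gap is replaced by a convex minorant. This minorant is shown to be positive, integrated by Jensen's inequality and inverted (Theorem 24, Proposition 25 and Corollary 26).
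4. The identity $\mathcal R^*=\mathbf E_XW^*(\mathbf q(X))$ links the resulting bound to the hypothesis of the theorem. It requires a measurable choice of point-wise near-minimizers, and is left implicit there.

Tewari and Bartlett (2007) and Ramaswamy and Agarwal (2016) also work with $W^*$. Pires and Szepesvári (2016), following Steinwart (2007), state the measurable choice in the fourth component as an assumption.

Known tools can shorten this route. The first component can be deduced from the semicontinuity theorem for convex functions on polytopes (Gale et al., 1968; Rockafellar, 1970, Theorem 10.2). The third can be replaced by splitting the expectation at level $\varepsilon$. Even then, one needs a continuity theorem, an argument for uniformity and a selection argument.

In Section 4, no property of $W^*$ as a function of $\mathbf q$ is needed. Inequality (4) compares just two score vectors, and it treats interior and boundary points of $\Lambda_K$ alike. The finite cover then supplies both the uniform gap and the measurable competitor. This is possible because the competitor only has to improve on $\mathbf f(\cdot)$, and need not be close to optimal.

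The individual devices have precedents.

- Compactness of $\Lambda_K$ is also the source of uniformity in Zhang (2004b).
- The mixtures $(1-t)\mathbf p+t\mathbf r$ form the contamination neighborhoods of Huber (1964). Writing nearby points as such mixtures is also the idea behind the semicontinuity theorem above.
- Splitting at level $\varepsilon$ is standard; see for example Steinwart (2007).
- Finite families of predictions whose regions of optimality cover the simplex appear in a sufficient condition for calibration of Ramaswamy and Agarwal (2016), and in the linear bounds for polyhedral losses of Frongillo and Waggoner (2021). Those families consist of exact minimizers, and exist only for special losses. The family $\{\mathbf g^{(i)}\}$ exists for every ISC formulation.

Our contribution is the direct argument that combines these devices and dispenses with the rest.

## 6. Conclusion

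We proved the distribution-free consistency theorem for multi-category risk minimization by repairing a predictor with finitely many constant score vectors. The hypotheses and conclusion are unchanged, so consequences such as the consistency of kernel methods in Zhang (2004b) follow as before. Like the original, the proof gives no explicit value for $\varepsilon_2$. Explicit rates require more information about the surrogate loss.

## Appendix A. General Cost Matrices and Losses Unbounded Below

Section 4 used continuity of $\Psi_y$ only for measurability, and it did not use the particular form of the costs. Consistency theorems without these two restrictions are known (Ramaswamy and Agarwal, 2016; see also Duchi et al., 2018), for losses that are bounded below. We show that the lower bound can be dropped too.

Let $\Omega$ be any nonempty measurable space, and let $\Psi_1,\ldots,\Psi_K:\Omega\to R$ be measurable. Decisions $c$ range over a finite set and have real costs $L(c,y)$. Put $\ell(h(\cdot))=\mathbf E\,L(h(X),Y)$, with minimum $\ell_B$, and
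$$\Delta(\mathbf q,c)=\sum_y\mathbf q_yL(c,y)-\min_{k}\sum_y\mathbf q_yL(k,y).$$
Let $A>0$ be an upper bound for $\Delta$. For each $c$, let $\Omega_c\subset\Omega$ be the set of predictions that may be decoded as $c$. Call a measurable $\mathbf f(\cdot)$ *admissible* if $\Psi_Y(\mathbf f(X))$ is integrable, and let $\mathcal R^*\in[-\infty,\infty)$ be the infimum of $\mathcal R$ over admissible functions.

**Theorem 6** *Suppose that (3) holds, in the extended reals, whenever $\Delta(\mathbf q,c)>0$. For every $\varepsilon>0$ there is $\delta>0$ such that*
$$\ell(h(\cdot))-\ell_B\le\varepsilon+\frac A\delta\big(\mathcal R(\mathbf f(\cdot))-\mathcal R^*\big)$$
*for all $D$, all admissible $\mathbf f(\cdot)$, and all measurable $h(\cdot)$ with $\mathbf f(x)\in\Omega_{h(x)}$ for every $x$.*

**Proof** We first recover the conclusion of Lemma 4. Let $\Delta(\mathbf p,c)>0$, and choose $\mathbf g$ and $\gamma$ as in its proof. Denote the unit vectors by $\mathbf e^{(y)}$. By continuity of $\Delta$, there is $s\in(0,1)$ such that the $K$ points $\mathbf p^{(y)}=(1-s)\mathbf p+s\mathbf e^{(y)}$ all satisfy $\Delta(\mathbf p^{(y)},c)>0$.

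At each of these points the right side of (3) exceeds $-\infty$, because the inequality is strict. Hence there is $M\ge0$ such that
$$W(\mathbf p^{(y)},\mathbf f)-W(\mathbf p^{(y)},\mathbf g)\ge-M\qquad\text{for all }y\text{ and all }\mathbf f\in\Omega_c .$$
Put $t=\gamma/(2\gamma+M)$, and define $U$ as before with $st$ in place of $t$. For each $\mathbf q\in U$ there is $\mathbf r\in\Lambda_K$ with
$$\mathbf q=(1-st)\mathbf p+st\,\mathbf r=(1-t)\mathbf p+t\sum_y\mathbf r_y\mathbf p^{(y)},$$
and (4) follows by linearity.

The derivation of (5) now applies with $h(x)$ in place of $T(\mathbf f(x))$. The repaired function is admissible, since its loss is bounded on $B$ and unchanged elsewhere. If $\mathcal R^*=-\infty$, the claim is trivial. ■

## Appendix B. Failure of Uniformity with Infinitely Many Classes

The openness of $U$ and the compactness of $S$ both depend on $K$ being finite. The following example shows that the theorem itself needs this assumption.

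Let the labels be the positive integers, with $a_y=1$. Let $\Omega$ be the set of probability vectors on them, and take
$$\Psi_y(\mathbf f)=\sum_{k\ge1}2^{-k}\big(\mathbf f_k-\mathbf e^{(y)}_k\big)^2\in[0,1].$$

**Proposition 7** *This formulation satisfies (3) whenever $\Delta(\mathbf q,c)>0$, but the conclusion of Theorem 3 fails for every $\varepsilon_1\in(0,1)$.*

**Proof** Expanding the squares gives $W(\mathbf q,\mathbf f)-W(\mathbf q,\mathbf q)=\sum_k2^{-k}(\mathbf f_k-\mathbf q_k)^2$. Suppose that $\mathbf q_c<\mathbf q_j$ and $\mathbf f\in\Omega_c$. Then $(\mathbf f_c-\mathbf q_c)+(\mathbf q_j-\mathbf f_j)\ge\mathbf q_j-\mathbf q_c$, so the sum is at least $2^{-\max(c,j)}(\mathbf q_j-\mathbf q_c)^2/4$. This proves (3).

Now let $Y=n$ almost surely and $\mathbf f(x)\equiv\mathbf e^{(n+1)}$. The excess classification error is $1$, while the excess surrogate risk $2^{-n}+2^{-n-1}$ tends to zero. ■
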